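# Synchronized Loads Are the Worst Case for Ideal Energy Storage in Linearized Distribution Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Tang and Low's theory of loss-minimizing storage placement assumes that all loads have the same shape. We ask in which direction this assumption errs. For a linearized network with periodic loads of bounded variation and lossless storage without power limits, we prove that it describes the worst case. Suppose each load is replaced by one that is individually no harder to smooth, for instance by a time-shifted copy. Then the optimal loss, the marginal value of storage at every bus, and the total optimal investment cannot increase. This holds on every network and for any number of peaks. It follows from a comparison theorem for loads of unrelated shapes, which identifies the exact worst case consistent with one curve per bus and solves the resulting minimax placement problem. With power limits the loss comparison fails on two buses. For every symmetric closed convex device model, the common-shape loss comparison is restored by multiplying the capacities by 3.6.**

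## I. Introduction

The value of storage in a distribution network depends on how loads at different buses are timed against each other, which a planner rarely knows. Analytical work on placement has taken two routes. The first allows general demands and obtains results of a special kind: buses that need no storage [3], conditions for submodularity [4], the best site for one unlimited battery [5], the marginal value of a first unit [6], or expected losses in terms of load covariances [7]. The second restricts the loads and describes the whole solution. Tang and Low [1] solve the loss minimization problem on a feeder whose loads share one shape with one peak and one valley, and they extend the common-shape theory to trees in [2]. In [1], different shapes are examined by simulation, and a quantitative theory of their effect is left open. Placement under uncertainty has also been treated numerically, by robust optimization [8].

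We ask whether the common-shape model is optimistic or pessimistic. Without storage, the Cauchy–Schwarz inequality shows that shifting identical loads in time can only reduce the loss. With storage this is unclear, because a device may have to serve neighbors whose peaks conflict with those of its own load. Indeed, Section IV shows that a time shift can increase the loss when devices have power limits.

We make three contributions.

First, for the ideal devices of [1], we show that every load has a unique symmetric one-peak equivalent. Replacing all loads by their equivalents, peaking together, can only increase the loss, the marginal value at each bus, and the total optimal investment (Theorem 1). No relation among the loads is assumed. This yields an exact minimax placement (Theorem 3).

Second, we give explicit two-sided bounds on the loss under arbitrary shapes, which coincide when the shapes agree (Theorem 2). They show that the common-shape optimum is itself a minimax placement, and that its guarantee can be met without coordinating the loads.

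Third, we show that the common-shape loss comparison survives for other devices up to a universal capacity factor (Theorem 4).

Theorem 1 is modeled on the symmetrization theorems of Talenti [9] and Alvino et al. [10]. For shifted copies of a *one-peak* shape, the loss inequality can also be obtained from classical rearrangement inequalities. Those preserve the load duration curve, however, and so turn a sinusoid with $k$ peaks into a load that needs $k$ times as much storage. Our rearrangement instead preserves the performance of a single device of every size. To our knowledge, the comparison theorems below are new.

Several tools are borrowed. The single-device facts in Lemma 1 are known from the theory of taut strings and total variation flow [11]–[13]. Lemma 2 uses the additivity of stop-loss transforms of comonotone sums [14]. The proof of Theorem 2 uses the divisible sandpile [15], and that of Theorem 4 uses geometric averaging from randomized search [16].

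## II. Problem Formulation

### A. Network Model

Consider a connected network with substation $0$ and buses $1,\dots,n$. Let $a_{jk}$ be the reciprocal of the resistance of line $\{j,k\}$, or zero if there is no such line. Define the $n\times n$ matrices $L$ and $R$ by
$$L_{jj}=\sum_{k=0}^n a_{jk},\qquad L_{jk}=-a_{jk}\ \ (j\ne k),\qquad R=L^{-1}.$$
The matrix $L$ is positive definite, and all its principal submatrices have nonnegative inverses.

Net injections $y\in\mathbb R^n$ cause the power loss $y^\top Ry$, and we call $Ry$ the *voltage*. On a radial network this is the discrete linearized branch-flow model [17], [1], in which $2Ry$ is the change in squared voltage magnitude caused by $y$. On a meshed network it is the usual resistive model.

### B. Load and Storage Model

Time runs over the circle $\mathbb T=\mathbb R/T\mathbb Z$. Mean injections only add a constant to the loss, so we hold them fixed and subtract them. Let $H$ be the space of zero-mean functions in $L^2(\mathbb T)$. Inner products of vectors of functions are summed over buses.

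As in [1], a device of capacity $s$ has a periodic state of charge between $0$ and $s$ and no other constraint. Its schedules form the set $sK$, where
$$K=\{b'\in H:\ b\text{ periodic and absolutely continuous},\ 0\le b\le1\}.$$
This set is closed, convex and symmetric, and every $y\in H$ lies in $(\int y_+)K$. Its support function is half the total variation:
$$J(y):=\sup_{u\in K}\langle y,u\rangle=\tfrac12\mathrm{TV}(y).$$
A *load* is an element of $\mathcal P=\{p\in H:J(p)<\infty\}$.

For loads $\mathbf p=(p_1,\dots,p_n)$ and a placement $B\in\mathbb R^n_+$, the optimal energy loss is
$$\ell(B;\mathbf p)=\min_{u_j\in B_jK}\ \langle \mathbf p-u,\,R(\mathbf p-u)\rangle. \tag{1}$$
The minimizer $u$ is unique, and $\phi=R(\mathbf p-u)$ is the optimal voltage. The *marginal value* $\lambda_j(B;\mathbf p)$ is minus the right derivative of $\ell$ with respect to $B_j$.

### C. Comparing Loads

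We attach two curves to a single load $p$:
$$E_p(s)=\min_{u\in sK}\|p-u\|^2,\qquad F_p(s)=\min_{u\in sK}J(p-u).$$
On a one-bus network with unit resistance, $E_p$ is the loss and $2F_p$ is the marginal value. We say that $q$ is *no harder to smooth* than $p$, written $q\preceq p$, if $F_q(s)\le F_p(s)$ for all $s\ge0$.

The set $\{q:q\preceq p\}$ is convex. It contains all time shifts and time reversals of $\pm p$, and hence all mixtures of them. Since $E_p(s)=2\int_s^\infty F_p$ by Lemma 1, $q\preceq p$ implies $E_q\le E_p$.

A load is *aligned* if it is even, is nonincreasing on $[0,T/2]$, and satisfies $p(t+T/2)=-p(t)$. An example is $\cos(2\pi t/T)$. Aligned loads form a convex cone $\mathcal A$. They are nonnegative on $\mathbb T_+=(-T/4,T/4)$ and satisfy $J(p)=2\max p$, where $\max$ denotes the essential supremum. They need not be proportional to one another.

## III. The Worst-Case Loads

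### A. Comparison Theorem

*Proposition 1 (Aligned equivalent):* For every $p\in\mathcal P$ there is exactly one $p^\sharp\in\mathcal A$ with $F_{p^\sharp}=F_p$.

*Theorem 1 (Comparison):* Let $\mathbf p\in\mathcal P^n$ and $\bar{\mathbf p}\in\mathcal A^n$ satisfy $p_j\preceq\bar p_j$ for all $j$. Then the following hold on every network.

1) For every placement $B$, the optimal voltages satisfy $\phi_j\preceq\bar\phi_j\in\mathcal A$ at every bus. In particular,
$$\lambda_j(B;\mathbf p)\le\lambda_j(B;\bar{\mathbf p}),$$
and the root mean square, total variation and peak-to-peak swing of $\phi_j$ are at most those of $\bar\phi_j$.

2) For every $B$ we have $\ell(B;\mathbf p)\le\ell(B;\bar{\mathbf p})$. Moreover, for $B\le B'$,
$$\ell(B;\mathbf p)-\ell(B';\mathbf p)\le\ell(B;\bar{\mathbf p})-\ell(B';\bar{\mathbf p}).$$

3) Let capacity at bus $j$ cost $\mu_j>0$ per unit. If $B$ minimizes $\ell(B;\mathbf p)+\mu^\top B$ and $\bar B$ minimizes $\ell(B;\bar{\mathbf p})+\mu^\top B$, then $\sum_jB_j\le\sum_j\bar B_j$.

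Proofs are in the Appendix. For arbitrary loads one may take $\bar p_j=p_j^\sharp$. No better bounds can be derived from the curves $F_{p_j}$ alone, because the loads $p_j^\sharp$ have those same curves. Thus one configuration is the worst for all networks and all placements at once.

Items 2) and 3) also show that aligned loads make storage most attractive. A study based on them bounds from above both the savings from any expansion and the total capacity worth buying.

### B. Loads with a Common Shape

Fix load sizes $\alpha_j>0$. For shapes $q_1,\dots,q_n$, write $\alpha\mathbf q=(\alpha_jq_j)_j$. For a single shape $p$, write $\alpha p=(\alpha_jp)_j$. Let $S_sp$ be what remains of $p$ after optimal use of one device of capacity $s$:
$$S_sp=p-\mathrm{Proj}_{sK}\,p.$$

*Theorem 2 (Effect of different shapes):* Given $L$, $\alpha$ and $B$, there are weights $\kappa_k>0$, levels $\sigma_k\ge0$ and probability vectors $\pi_k$, for $k=1,\dots,n$, such that for all $\mathbf q\in\mathcal P^n$,
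$$\sum_k\kappa_k\Big\|S_{\sigma_k}\sum_i\pi_{ki}q_i\Big\|^2\ \le\ \ell(B;\alpha\mathbf q)\ \le\ \sum_k\kappa_k\Big\|\sum_i\pi_{ki}S_{\sigma_k}q_i\Big\|^2. \tag{2}$$
The upper bound is the loss of a schedule that splits each device $j$ into shares $B_{ji}$ and operates share $B_{ji}$ from $q_i$ alone. The shares depend only on $L$, $\alpha$ and $B$.

The lower bound averages the shapes and then smooths them, while the upper bound smooths and then averages. For a common shape the two agree:
$$\ell(B;\alpha p)=\sum_k\kappa_kE_p(\sigma_k). \tag{3}$$

*Corollary 1 (The common shape is the worst case):* Let $p\in\mathcal P$ have any number of peaks.

1) If $E_{q_j}\le E_p$ for all $j$, then $\ell(B;\alpha\mathbf q)\le\ell(B;\alpha p)$ for every $B$.

2) If $q_j\preceq p$ for all $j$, then the inequalities of Theorem 1 for marginal values, savings and total investment hold with $\mathbf p=\alpha\mathbf q$ and with $\alpha p$ in place of $\bar{\mathbf p}$.

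*Proof:* Item 1) follows from (2), (3) and convexity of $\|\cdot\|^2$. By (3), $\ell(\cdot\,;\alpha p)=\ell(\cdot\,;\alpha p^\sharp)$. Item 2) is therefore Theorem 1 with $\bar{\mathbf p}=\alpha p^\sharp$. ∎

Neither hypothesis can be weakened, since on a one-bus network each is equivalent to the corresponding comparison of losses or marginal values. When the $q_j$ are time shifts of $p$, (2) also quantifies the benefit of asynchrony:
$$\ell(B;\alpha\mathbf q)\le\ell(B;\alpha p)-\frac12\sum_{k,i,j}\kappa_k\pi_{ki}\pi_{kj}\|S_{\sigma_k}q_i-S_{\sigma_k}q_j\|^2 .$$

### C. Robust Placement

Suppose the placement is chosen first, the loads are then revealed, and the devices are scheduled optimally. By Corollary 1, a placement that is optimal for $\alpha p$ minimizes the worst-case loss over all $\alpha\mathbf q$ with $E_{q_j}\le E_p$. In particular, the discrete-network placement of [1] is exactly minimax against unknown time shifts. The schedule of Theorem 2 already attains this guarantee, so central coordination cannot improve it.

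Now let each bus have its own bound $\bar p_j\in\mathcal A$. By Proposition 1, this is as general as allowing $\bar p_j\in\mathcal P$. Put
$$\mathcal U=\{\mathbf p:\ p_j\preceq\bar p_j\text{ for all }j\}.$$
For a voltage cap $c\ge0$ and each $t\in\mathbb T_+$, define
$$\psi(t)=\arg\min_{\psi\le c\mathbf 1}\Big(\tfrac12\psi^\top L\psi-\bar{\mathbf p}(t)^\top\psi\Big),\qquad B^c=\int_{\mathbb T_+}\big(\bar{\mathbf p}(t)-L\psi(t)\big)\,dt. \tag{4}$$

*Theorem 3 (Minimax placement):* For every budget $0\le B_{\rm tot}\le\sum_j\int(\bar p_j)_+$, there is a cap $c$ with $\sum_jB^c_j=B_{\rm tot}$. Any such $B^c$ solves
$$\min_{B\ge0,\ \sum_jB_j=B_{\rm tot}}\ \max_{\mathbf p\in\mathcal U}\ \ell(B;\mathbf p).$$

The robust problem thus reduces to static quadratic programs coupled by one scalar.

For example, suppose we know only that load $j$ can be flattened by capacity $s_j$ and has total variation at most $4h_j$, where $0<s_j\le h_jT/2$. By convexity of $F_{p_j}$, this says exactly that $F_{p_j}(s)\le2h_j(1-s/s_j)_+$. The worst-case load is then a pair of opposite rectangular pulses of height $h_j$ and area $s_j$.

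## IV. Other Storage Models and Discussion

### A. Power Limits

Replace $K$ by $K'=\{u\in K:|u|\le2/3\}$, so that a device's power rating is proportional to its capacity. Take the line $0$–$1$–$2$ with any resistances $r_1,r_2>0$, and let $B_1=18$ and $B_2=6$. The loss is
$$r_2\|p_2-u_2\|^2+r_1\|p_1+p_2-u_1-u_2\|^2 .$$
On eleven unit time slots, define
$$\begin{aligned}
p&=(8,-5,8,1,-6,-6,4,4,4,-6,-6),\\
w&=(4,-4,4,2,-3,-3,2,2,2,-3,-3),\\
y=p-w&=(4,-1,4,-1,-3,-3,2,2,2,-3,-3).
\end{aligned}$$
Then $w\in6K'$ and $y=5\cdot\mathbf 1_{\{1,3\}}+2\cdot\mathbf 1_{\{1,2,3,4\}}+5\cdot\mathbf 1_{\{7,8,9\}}-3$. Every $u\in6K'$ therefore satisfies
$$\langle y,u\rangle\le5\cdot8+2\cdot6+5\cdot6=82=\langle y,w\rangle .$$
Hence $w$ is the projection of $p$ onto $6K'$. When $p_2=p$, the loss is at least $r_2\|y\|^2$, with equality exactly when $p_1+y\in18K'$.

For $p_1=p$ this condition holds, because
$$p+y=(12,-6,12,0,-9,-9,6,6,6,-9,-9)$$
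has entries bounded by $12$ and partial sums in $[0,18]$. Now advance $p_1$ by six slots, so that it begins with $(4,4,4)$. The first three slots of $p_1+y$ then sum to $19>18$. The time shift strictly increases the optimal loss.

### B. Symmetric Convex Devices

The failure is bounded in terms of capacity. Let $K'\subset H$ be any nonempty closed convex set with $K'=-K'$. It may encode symmetric energy, power and ramp limits. Define $\ell'$ by (1) with $K'$ in place of $K$.

*Theorem 4 (General devices):* Suppose $\mathrm{dist}(q_j,sK')\le\mathrm{dist}(p,sK')$ for all $j$ and all $s\ge0$. Then, on every network and for every $B$,
$$\ell'(3.6B;\alpha\mathbf q)\le\ell'(B;\alpha p).$$

If $K'$ is invariant under time shifts, the hypothesis holds for shifted copies of $p$. We do not claim that the factor $3.6$ is optimal.

## V. Conclusion

For ideal storage in a linearized network, the common-shape assumption of [1] gives the exact worst case among loads that are individually no harder to smooth. Restricting that shape to one peak loses nothing as far as loss and placement are concerned. Different shapes have an equally explicit worst case, which yields a minimax placement.

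Our results assume that each period's loads are known when the devices are scheduled. They do not cover round-trip losses, line limits or nonlinear power flow. These extensions, and the best constant in Theorem 4, remain open.

## Appendix

### A. One Device

By the projection theorem, $S_s$ is nonexpansive, and
$$y=S_sp\iff p-y\in sK\ \text{ and }\ \langle p-y,y\rangle=sJ(y). \tag{5}$$

*Lemma 1:* For $p\in\mathcal P$ and $r,s\ge0$:

1) $S_rS_sp=S_{r+s}p$.
2) $F_p(s)=J(S_sp)$.
3) $E_p(s)=2\int_s^\infty F_p(r)\,dr$.

*Proof:* Let $y\ne0$ be a zero-mean step function. Let $b$ equal $0$ at the upward jumps of $y$, equal $1$ at its downward jumps, and be affine in between. Put $z(y)=b'\in K$ and $z(0)=0$.

Say that a step function $x$ *follows* $y$ if every jump of $x$ is a jump of $y$ in the same direction. Integration by parts then gives $\langle z(y),x\rangle=J(x)$. The function $z(y)$ itself follows $y$, because $b$ is minimal at upward jumps and maximal at downward jumps.

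Let $p$ be a step function. Solve $dy/ds=-z(y)$ with $y(0)=p$, restarting whenever a jump vanishes. There are finitely many restarts, and $y(s)$ follows $y(r)$ for $r\le s$. Hence $y(r)-y(s)\in(s-r)K$ and
$$\langle y(r)-y(s),y(s)\rangle=(s-r)J(y(s)).$$
By (5), $y(s)=S_{s-r}y(r)$, which gives 1).

Next, $z=z(y(s))$ follows every $y(r)$ with $r\le s$. Thus $\langle p-y(s),z\rangle=sJ(z)\ge\langle u,z\rangle$ for all $u\in sK$, and
$$J(p-u)\ge\langle p-u,z\rangle\ge\langle y(s),z\rangle=J(y(s)).$$
This gives 2).

For general $p$, let $\Pi_m$ average over $2^m$ equal intervals. It is self-adjoint and maps $K$ into $K$, so it does not increase $J$. Item 1) follows by continuity. For $u\in sK$ we have $J(S_s\Pi_mp)\le J(\Pi_m(p-u))\le J(p-u)$, and lower semicontinuity of $J$ gives 2).

Finally, with $y=S_sp$ we have $E_p(r)\ge2\langle p,y\rangle-\|y\|^2-2rJ(y)$ for all $r\ge0$, with equality at $r=s$. So $-2F_p(s)$ is a subgradient of $E_p$ at $s$. Since $F_p$ is bounded and $E_p$ vanishes for large $s$, item 3) follows. ∎

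By its definition, $F_p(s)$ is jointly convex and positively homogeneous in $(p,s)$, and nonincreasing in $s$. Together with Lemma 1 this gives
$$F_{p+q}(r+s)\le F_p(r)+F_q(s),\qquad F_{S_rp}(s)=F_p(r+s). \tag{6}$$
So $\preceq$ is preserved by positive scaling and by $S_r$.

It also passes to $L^2$ limits within $\mathcal P$. For $s>0$, the quantity $F_p(s)=\langle p-S_sp,S_sp\rangle/s$ is continuous in $p$. For $s=0$, use $F_p(0)=\lim_{s\downarrow0}F_p(s)$, which follows from $\|p-S_sp\|^2\le sJ(p)$ and lower semicontinuity of $J$.

### B. Aligned Loads and Proof of Proposition 1

*Lemma 2:*

1) Let $p\in\mathcal A$, and let $c\ge0$ be the least number with $\int(p-c)_+\le s$. Then $S_sp$ is $p$ clipped to $[-c,c]$. In particular, $S_sp\in\mathcal A$ and $F_p(s)=2c$.

2) If $q_i\preceq p_i\in\mathcal A$ for $i=1,2$, then $q_1+q_2\preceq p_1+p_2$.

*Proof:* 1) Let $y$ be the clipped function. Then $\int(p-y)_+\le s$, so $p-y\in sK$. If $c=0$, then $y=0$. If $c>0$, then $\int(p-y)_+=s$ and $\langle p-y,y\rangle=2cs=sJ(y)$. In both cases (5) applies.

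2) Fix $s$, and let $c$ be the clipping level of $p_1+p_2$. The points $(p_1(t),p_2(t))$, $t\in\mathbb T_+$, lie on a continuous, coordinatewise nondecreasing curve from $(0,0)$ to $(\max p_1,\max p_2)$. Choose $(c_1,c_2)$ on this curve with $c_1+c_2=c$. Then
$$(p_1+p_2-c)_+=(p_1-c_1)_++(p_2-c_2)_+ .$$
The numbers $s_i=\int(p_i-c_i)_+$ therefore satisfy $s_1+s_2\le s$. By (6) and item 1),
$$F_{q_1+q_2}(s)\le F_{p_1}(s_1)+F_{p_2}(s_2)\le2c_1+2c_2=F_{p_1+p_2}(s).\qquad∎$$

*Proof of Proposition 1:* For $c\ge0$, let $\Gamma(c)=\min\{s\ge0:F_p(s)\le2c\}$. This function is convex and nonincreasing, and it vanishes for $c\ge J(p)/2$.

We claim that $\Gamma(0)-\Gamma(c)\le cT/2$. Let $y=S_{\Gamma(c)}p$ have essential supremum $M$ and essential infimum $-m$, so that $M+m\le J(y)\le2c$. If $\tau$ is the measure of $\{y>0\}$, then
$$\int y_+=\int y_-\le\min\{M\tau,\ m(T-\tau)\}\le\frac{T(M+m)}4\le\frac{cT}2 .$$
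Hence $p\in(\Gamma(c)+cT/2)K$, which proves the claim.

It follows that $-\Gamma'(c+)$ is nonincreasing and right-continuous, takes values in $[0,T/2]$, and vanishes for large $c$. So it equals the measure of $\{p^\sharp>c\}$ for some $p^\sharp\in\mathcal A$. Then $\int(p^\sharp-c)_+=\Gamma(c)$, and Lemma 2(1) gives $F_{p^\sharp}=F_p$.

Conversely, Lemma 2(1) shows that the curve $F$ of an aligned load determines the measures of its level sets, and hence the load. ∎

### C. Proof of Theorem 1

A feasible $u$ is optimal in (1) exactly when $\phi=R(\mathbf p-u)$ satisfies $\langle u_j,\phi_j\rangle=B_jJ(\phi_j)$ for every $j$. By (5), this is equivalent to
$$L_{jj}\phi_j=S_{B_j}x_j,\qquad x_j:=p_j+\sum_{k\ge1}a_{jk}\phi_k, \tag{7}$$
with $u_j=x_j-S_{B_j}x_j$.

Iterate (7), starting from $\phi^0=0$. Since $S_{B_j}$ is nonexpansive,
$$\|\phi_j^{m+1}-\phi_j\|\le\sum_{k\ge1}\frac{a_{jk}}{L_{jj}}\|\phi_k^m-\phi_k\| .$$
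The matrix $(a_{jk}/L_{jj})$ describes a random walk killed at the substation, so its spectral radius is less than one. Thus $\phi^m\to\phi$. Induction gives $J(\phi^m_j)\le\sum_kR_{jk}J(p_k)$, and the same bound holds for $J(\phi_j)$, uniformly in $B$.

The next lemma is the counterpart, in this model, of the marginal value formula in [6]; see also [2].

*Lemma 3:* The function $\ell(\cdot\,;\mathbf p)$ is convex and Lipschitz, and $\lambda_j=2J(\phi_j)$. If $B_j>0$, the derivative in $B_j$ is two-sided.

*Proof:* Let $(u,\phi)$ and $(u',\phi')$ be optimal for $B$ and $B'$, and put $\delta=\phi'-\phi$. Since $L\delta=u-u'$,
$$\begin{aligned}
\ell(B')-\ell(B)&=2\langle\phi,u-u'\rangle+\langle\delta,L\delta\rangle\\
&\ge-2\sum_j(B'_j-B_j)J(\phi_j)+\langle\delta,L\delta\rangle .
\end{aligned} \tag{8}$$
So $(-2J(\phi_j))_j$ is a uniformly bounded subgradient. Hence $\ell$ is convex and Lipschitz, and $\phi$ is continuous in $B$.

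Take $B'=B+\epsilon e_j$ with $\epsilon>0$. Applying (8) in both directions gives
$$2J(\phi'_j)\le\frac{\ell(B)-\ell(B')}{\epsilon}\le2J(\phi_j).$$
Lower semicontinuity of $J$ yields $\lambda_j=2J(\phi_j)$. If $B_j>0$, then $J(\phi_j)=\langle u_j,\phi_j\rangle/B_j$ is continuous in $B$, so the derivative is two-sided. ∎

*Item 1).* Run the iteration for both $\mathbf p$ and $\bar{\mathbf p}$. Suppose $\phi^m_k\preceq\bar\phi^m_k\in\mathcal A$ for all $k$, as is true for $m=0$. Lemma 2(2) gives $x^m_j\preceq\bar x^m_j\in\mathcal A$. Then (6) and Lemma 2(1) give $\phi_j^{m+1}\preceq\bar\phi_j^{m+1}\in\mathcal A$. In the limit, $\phi_j\preceq\bar\phi_j\in\mathcal A$.

Evaluating $F$ and $E$ at $s=0$ compares total variations and norms, and Lemma 3 then compares marginal values. The swing of $\phi_j$ is at most $J(\phi_j)\le J(\bar\phi_j)$, and $J(\bar\phi_j)$ is the swing of $\bar\phi_j$.

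*Item 2).* Integrate the inequality for $\lambda_j$ from $B$ to $B'$, one coordinate at a time. For large $B'$, both losses at $B'$ vanish, which gives $\ell(B;\mathbf p)\le\ell(B;\bar{\mathbf p})$.

*Item 3).* We use the maximum principle: for $d\in\mathbb R^n$,
$$(Ld)_j\le0\text{ whenever }d_j>0\quad\Longrightarrow\quad d\le0. \tag{9}$$
It holds because $d_+^\top Ld_+\le d_+^\top Ld\le0$.

Under the loads $\bar{\mathbf p}$, let $(\bar u,\bar\phi)$ be optimal for $B$, and let $(v,\psi)$ be optimal for $\bar B$. Optimality of $\bar B$ and Lemma 3 give $4\max\psi_j\le\mu_j$. If $B_j>0$, optimality of $B$ gives $\lambda_j(B;\mathbf p)=\mu_j$, so $4\max\bar\phi_j\ge\mu_j$ by item 1).

By (7) and Lemma 2(1), the following hold on $\mathbb T_+$:

- $\bar u_j\ge0$ and $v_j\ge0$.
- $\bar u_j$ is positive only where $\bar\phi_j$ is at its maximum.
- $\int_{\mathbb T_+}v_j\le\bar B_j$.
- $\int_{\mathbb T_+}\bar u_j=B_j$, because the clipping level is positive whenever $B_j>0$.

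For almost every $t\in\mathbb T_+$, put $d=\psi(t)-\bar\phi(t)$, so that $Ld=\bar u(t)-v(t)$. If $d_j>0$, then $\bar\phi_j(t)<\mu_j/4$, and hence $\bar u_j(t)=0$. By (9), $d\le0$. Therefore
$$\sum_j\big(\bar u_j(t)-v_j(t)\big)=\sum_ja_{j0}d_j\le0 .$$
Integrating over $\mathbb T_+$ gives $\sum_jB_j\le\sum_j\bar B_j$. ∎

### D. Proofs of Theorems 2 and 4

*Construction.* We order the buses as $j_1,\dots,j_n$ by the procedure below, and write $D_k=\{j_1,\dots,j_k\}$. Let $G_k$ be the inverse of the principal submatrix of $L$ on $D_k$, padded with zeros, with $G_0=0$. Put $M_k=I-LG_k$.

The rows of $M_k$ indexed by $D_k$ vanish. Its other rows are entrywise at least those of $I$, because $G_k\ge0$ and the off-diagonal entries of $L$ are nonpositive. In particular, $M_k\ge0$.

Start with $\xi^0=0$ and $\sigma_0=0$. Suppose $k<n$ and $\xi^k\le B$, with equality on $D_k$. Let $\sigma_{k+1}\ge\sigma_k$ be the largest number for which
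$$\xi^{k+1}=\xi^k+(\sigma_{k+1}-\sigma_k)M_k\alpha\le B .$$
Choose $j_{k+1}\notin D_k$ at which equality holds. At the end, $\xi^n=B$.

Let $g_k=G_ke_{j_k}\ge0$, and let $\gamma_k>0$ be its entry at $j_k$. The vector $g_k$ is supported on $D_k$, and $Lg_k$ agrees with $e_{j_k}$ there. Hence $g_k^\top Lg_l=\gamma_k\delta_{kl}$, and
$$R=\sum_k\frac{g_kg_k^\top}{\gamma_k},\qquad g_k^\top M_l=\begin{cases}g_k^\top,&l<k,\\0,&l\ge k.\end{cases} \tag{10}$$
In particular, $g_k^\top B=g_k^\top\xi^n=\sigma_kg_k^\top\alpha$. Define
$$\kappa_k=\frac{(g_k^\top\alpha)^2}{\gamma_k},\qquad\pi_{ki}=\frac{(g_k)_i\,\alpha_i}{g_k^\top\alpha}.$$
By (10), any schedule $u$ has loss
$$\sum_k\kappa_k\Big\|\sum_i\pi_{ki}q_i-w_k\Big\|^2,\qquad w_k=\frac{g_k^\top u}{g_k^\top\alpha}. \tag{11}$$

*Lower bound.* If $u_j\in B_jK$ for all $j$, convexity of $K$ gives $w_k\in\sigma_kK$. So (11) is at least the left side of (2).

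*Upper bound.* Suppose there are paths $v_i:[0,\infty)\to H$ and a number $\eta>0$ with
$$v_i(0)=0,\qquad v_i(s)-v_i(r)\in\eta(s-r)K\quad\text{for }r\le s. \tag{12}$$
Define
$$u_j=\sum_i\sum_{l=0}^{n-1}(M_l)_{ji}\,\alpha_i\big(v_i(\sigma_{l+1})-v_i(\sigma_l)\big).$$
The term with index $i$ lies in $\eta B_{ji}K$, where
$$B_{ji}=\alpha_i\sum_l(\sigma_{l+1}-\sigma_l)(M_l)_{ji},\qquad\sum_iB_{ji}=\xi^n_j=B_j .$$
Thus $u_j\in\eta B_jK$. By (10), the sum over $l$ in $g_k^\top u$ telescopes, giving $w_k=\sum_i\pi_{ki}v_i(\sigma_k)$. The loss is therefore
$$\sum_k\kappa_k\Big\|\sum_i\pi_{ki}\big(q_i-v_i(\sigma_k)\big)\Big\|^2. \tag{13}$$
By Lemma 1(1) and (5), the paths $v_i(s)=q_i-S_sq_i$ satisfy (12) with $\eta=1$. This proves Theorem 2. ∎

*Proof of Theorem 4:* The lower bound and the derivation of (13) from (12) used only convexity of the device set, so they apply to $K'$. In particular,
$$\ell'(B;\alpha p)\ge\sum_k\kappa_k\,\mathrm{dist}(p,\sigma_kK')^2. \tag{14}$$
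Let $\rho=3.6$, and let $P_i(\theta)$ be the projection of $q_i$ onto $\theta K'$, which is continuous for $\theta>0$. Put $v_i(0)=0$ and
$$v_i(s)=\frac1{\ln\rho}\int_s^{\rho s}P_i(\theta)\,\frac{d\theta}\theta\qquad(s>0).$$
This is an average of projections onto sets that contain $sK'$ and lie in $\rho sK'$. Hence $v_i(s)\in\rho sK'$ and
$$\|q_i-v_i(s)\|\le\mathrm{dist}(q_i,sK')\le\mathrm{dist}(p,sK').$$
For $0<r\le s$, symmetry of $K'$ gives
$$v_i(s)-v_i(r)=\frac1{\ln\rho}\Big(\int_{\rho r}^{\rho s}-\int_r^s\Big)\frac{P_i(\theta)}\theta\,d\theta\ \in\ \frac{\rho+1}{\ln\rho}\,(s-r)K'.$$
Since $4.6/\ln3.6<3.6$, condition (12) holds for $K'$ with $\eta=3.6$. By the triangle inequality, (13) is at most the right side of (14). ∎

### E. Proof of Theorem 3

Since $\bar{\mathbf p}\in\mathcal U$, Theorem 1 shows that the inner maximum equals $\ell(B;\bar{\mathbf p})$.

Let $v=\bar{\mathbf p}-L\psi$ on $\mathbb T_+$. The optimality conditions of (4) say that $v\ge0$ and that $v_j(t)>0$ only if $\psi_j(t)=c$.

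The minimizer in (4) is monotone in the data. Indeed, let data $f\le f'$ have minimizers $\psi$ and $\psi'$. Wherever $\psi_j>\psi'_j$ we have $\psi'_j<c$, so $(L\psi')_j=f'_j\ge f_j\ge(L\psi)_j$. Then (9) gives $\psi\le\psi'$.

Zero data give $\psi=0$. Hence $\psi_j(t)$ is even, nonnegative and nonincreasing in $|t|$. Extend $\psi$ and $v$ to $\mathbb T$ by changing sign after half a period. Then $\psi_j\in\mathcal A$, $v_j\in B^c_jK$, and $J(\psi_j)\le2c$, with equality if $B_j^c>0$. Consequently
$$\langle v_j,\psi_j\rangle=2cB^c_j=B^c_jJ(\psi_j),$$
so $v$ is the optimal schedule for $B^c$. By (8), every $B\ge0$ satisfies
$$\ell(B;\bar{\mathbf p})\ge\ell(B^c;\bar{\mathbf p})-4c\sum_j(B_j-B^c_j).$$
So $B^c$ is optimal among placements with the same total.

Finally, $\psi(t)-c\mathbf 1$ is the projection of $R\bar{\mathbf p}(t)-c\mathbf 1$ onto the nonpositive orthant in the norm defined by $L$. Hence $B^c$ is continuous in $c$. It equals $\int_{\mathbb T_+}\bar{\mathbf p}$ at $c=0$ and vanishes for large $c$, so every budget in the stated range occurs. ∎
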